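# The Optimal Trade-Off between Function Values and Gradients in Smooth Convex–Concave Fractional Programming on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient methods for minimizing a ratio $f/g$ evaluate $f$ and $g$ at every iteration, although convex minimization needs only gradients. We ask what accuracy $N$ gradient calls can deliver when only a fixed number $K\ge1$ of value calls is allowed. The numerator is smooth, convex and nonnegative, the denominator is smooth, concave and positive, and all calls are made in a compact convex feasible set. Suppose that the ratio grows with order $p\in[2,\infty]$ around its minimizer, where $p=\infty$ means no growth assumption, and put $\rho=p/(p-1)$. For a nondegenerate range of problem constants, we prove that the dimension-free minimax error has order
$$N^{-\min\{q(\rho+\rho^2+\cdots+\rho^K),\;2\rho/(2-\rho)\}},$$
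with $q=1$ for deterministic methods and $q=3/2$ for the expected error of randomized methods. The method attaining this order does not need to know $p$. In fixed dimension, the second term of the minimum disappears. For $p>2$, a deterministic method with $K$ values matches the best dimension-free rate obtainable with values at every iteration exactly when $K\ge2$ and $\rho$ is at most the $(K-1)$-step Fibonacci constant. For $p=2$, no fixed number of values permits linear convergence.

## 1. Introduction

Cost per unit of output and risk per unit of return are typical objectives of fractional programming. To optimize such an objective, one needs the levels of the two quantities as well as their marginal rates. This paper determines how often the levels must be measured.

We study the problem
$$\theta^*:=\min_{x\in C}F(x),\qquad F(x):=\frac{f(x)}{g(x)},\tag{1}$$
where $C\subset\mathbb R^d$ is nonempty, compact and convex, with diameter at most $D$. The functions $f,g$ are continuously differentiable and satisfy the following conditions on $C$.

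- $(A_f)$ The function $f$ is convex and nonnegative, and $\nabla f$ is $L_f$-Lipschitz.
- $(A_g)$ The function $g$ is concave, $\nabla g$ is $L_g$-Lipschitz, $0<m\le g\le M$ and $\|\nabla g\|\le G$.
- $(A_p)$ We have $\theta^*\le T$, and a minimizer $x^*$ satisfies $F(x)-\theta^*\ge\mu\|x-x^*\|^p$, where $\mu>0$ and $2\le p<\infty$. For $p=\infty$, the growth inequality is omitted.

We write
$$L:=L_f+TL_g>0,\qquad \rho:=\frac p{p-1}\in[1,2],\qquad S_k:=1+\rho+\cdots+\rho^{k-1},$$
with $S_0=0$ and with $\rho=1$ when $p=\infty$.

The classical approach to (1) is due to Dinkelbach [1], who minimizes $f-\theta_ng$ with $\theta_n=F(x_n)$ at each iteration. Boţ and Csetnek [2] replaced this subproblem by a proximal-gradient step. Prangprakhon, Feesantia and Nimana [3] then removed the proximal step. For the iteration
$$x_{n+1}=P_C\big(x_n-\eta_n\nabla f(x_n)+\eta_n\theta_n\nabla g(x_n)\big),\tag{2}$$
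where $P_C$ is the projection onto $C$, they derived an $O(1/N)$ estimate.

In (2), both functions enter through their gradients, except that $\theta_n$ and the step size still require fresh values. Values cannot be dropped altogether, because adding a constant to $f$ can move the minimizer without changing any gradient. On the other hand, one value and all the gradients determine the problem. It is therefore natural to ask what each further value is worth.

In our model, a method knows $C$ and the constants above. A *gradient call* at $x\in C$ returns $\nabla f(x)$ and $\nabla g(x)$, and a *value call* returns $f(x)$ and $g(x)$. The method makes at most $N$ gradient calls and $K$ value calls, adaptively and in any order, and returns $\hat x\in C$. Let $e_1(N,K)$ be the infimum, over deterministic methods, of the worst-case error $F(\hat x)-\theta^*$ over all instances in all dimensions. Let $e_{3/2}(N,K)$ be the corresponding expected error for randomized methods.

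Lower bounds require a nondegenerate class; for example, no values are needed if $m=M$. For the lower bounds only, we assume
$$D\ge1,\quad L_f\ge2,\quad G\ge1,\quad m\le1,\quad M\ge2,\quad T\ge2,\quad \mu\le 4^{-p-1}/p\ \ \text{if }p<\infty.\tag{3}$$
Our main result is that, under (3), for fixed $K\ge1$ and $q\in\{1,3/2\}$,
$$e_q(N,K)\asymp N^{-\rho\min\{qS_K,\;2/(2-\rho)\}}\qquad(N\to\infty),\tag{4}$$
where $2/0=\infty$. The implied constants depend on $K$, $p$ and the problem constants.

The closest work we know is that of Wang, Chen and Xia [4]. They determine minimax rates in the number of exact solutions of Dinkelbach's subproblem, each of which also reveals function values. Their model has no gradient budget. Brent [5] traded function evaluations for derivative evaluations in scalar zero finding and studied the local order of convergence. Values and gradients have also been counted separately for step-size rules in gradient descent [6] and for saddle-point problems [7]. None of these works gives a joint minimax rate for (1).

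Several ingredients of (4) are classical. The exponent $2\rho/(2-\rho)=2p/(p-2)$ and the use of restarts come from convex minimization [8,9]. The exponents $1$ and $3/2$ are those of Kiefer [10] and Novak [11] for integrating monotone functions. Hiding an integral in bumps with random signs goes back to Bakhvalov [12]. Our contribution is to show how these rates compound over successive value calls, and that no placement of the calls does better.

Section 2 collects the tools. Section 3 gives the algorithm and the upper bounds. Section 4 constructs matching examples and derives the consequences, and Section 5 concludes.

## 2. Preliminaries

For $t\in[0,T]$, set $h_t:=f-tg$ and $\phi(t):=\min_Ch_t$. The function $h_t$ is convex with an $L$-Lipschitz gradient on $C$.

**Proposition 1.** *For $t\in[0,T]$, $x,y\in C$ and $\alpha\in(0,1]$,*
$$|t+\phi(t)/M-\theta^*|\le(1-m/M)|t-\theta^*|,\tag{5}$$
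$$\langle\nabla h_t(x),x-y\rangle\le\frac{h_t(x)-\phi(t)}{\alpha}+\frac{\alpha L}2\|x-y\|^2,\tag{6}$$
$$m(F(x)-\theta^*)\le h_t(x)-h_t(x^*)+G|t-\theta^*|\,\|x-x^*\|.\tag{7}$$

**Proof.** We have $\phi(\theta^*)=0$, and $\phi$ is a minimum of affine functions with slopes in $[-M,-m]$. This gives (5). Inequality (6) is the descent lemma at the feasible point $x+\alpha(y-x)$. Finally, (7) follows from
$$h_t(x)-h_t(x^*)=g(x)(F(x)-\theta^*)-(t-\theta^*)(g(x)-g(x^*)).\qquad\square$$

**Proposition 2** ([13], Section 3.3). *Let $y_0=v_0\in C$ and $\alpha_j=2/(j+1)$. The accelerated iteration*
$$v_j=P_C\Big(v_{j-1}-\frac j{2L}\nabla h_t\big((1-\alpha_j)y_{j-1}+\alpha_jv_{j-1}\big)\Big),\qquad y_j=(1-\alpha_j)y_{j-1}+\alpha_jv_j$$
*satisfies $h_t(y_n)-h_t(y)\le2L\|y_0-y\|^2/n^2$ for all $n\ge1$ and all $y\in C$.*

The next rates are those of [10,11]. We include a proof because we need higher moments. For a random variable $Z$, write $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$.

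**Proposition 3.** *For each integer $n\ge1$, there are a deterministic rule ($q=1$) and a randomized rule ($q=3/2$) that use at most $9n$ evaluations of a nondecreasing function $\psi$ on $[0,1]$ and return $I$ with*
$$\Big\|I-\int_0^1\psi\Big\|_r\le c_r\,(\psi(1)-\psi(0))\,n^{-q}\qquad(1\le r<\infty).$$

**Proof.** Put $V=\psi(1)-\psi(0)$. The left Riemann sum with $n$ cells has error at most $V/n$.

For the randomized rule, start with $[0,1]$ and bisect every cell for which its length times the increment of $\psi$ exceeds $V/n^2$. At depth $i$, at most $\min\{2^i,n^22^{-i}\}$ cells are bisected. Hence the process ends with at most $4n$ cells.

Sample one uniform point independently in each cell, and add the sampled values weighted by the cell lengths. The sum is unbiased, and each term ranges over an interval of length at most $V/n^2$. The rule is exact if $V=0$. Otherwise, Hoeffding's inequality bounds the probability of an error above $a$ by $2\exp(-a^2n^3/(2V^2))$, which gives the moment bounds. $\square$

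**Proposition 4** ([14], Theorem 7, with two components). *There is an absolute constant $c_0>0$ with the following property. Let $B>0$, let $n$ be sufficiently large, and consider any randomized method making $n$ value-and-gradient calls in the ball $\{\|x\|\le B\}$. In some dimension, there is a convex function with a $1$-Lipschitz gradient on this ball for which the expected minimization error is at least $c_0B^2/n^2$.*

## 3. Algorithm and Convergence Results

Fix $x_0\in C$. Let $X(t,i)$ be the point obtained from $x_0$ by successive runs of Proposition 2 of lengths $1,2,4,\dots,2^i$, each started from the preceding output. Computing it takes fewer than $2^{i+1}$ gradient calls and no value calls.

> **Algorithm 1: Gradient method with $K$ value calls.**
>
> **Initialization:** Choose integers $K\ge1$, $J\ge0$ and one of the rules in Proposition 3. Set $R=\lceil4(2^{K+1}+1)M/m\rceil$, $\theta_0=0$ and $k=0$.
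>
> **Step 1:** Compute $z_k=X(\theta_k,J)$. If $k=K$, return $z_K$. Otherwise, make a value call at $z_k$ and set $t=\theta_k$.
>
> **Step 2:** For each level $i=0,\dots,J$, repeat the following $R$ times. Compute $x=X(t,i)$. Let $I$ be the result of the rule with $n=2^i$ applied to
> $$\psi(\alpha)=\langle\nabla h_t(z_k+\alpha(x-z_k)),\,x-z_k\rangle.$$
> Replace $t$ by $P_{[0,T]}\big(t+(h_t(z_k)+I)/M\big)$.
>
> **Step 3:** Set $\theta_{k+1}=t$, increase $k$ by one and go to Step 1.

**Remark 1.** (i) The function $\psi$ is nondecreasing, and its integral is $h_t(x)-h_t(z_k)$. Thus $h_t(z_k)+I$ estimates $\phi(t)$, and the update approximates the contraction (5).

(ii) The algorithm makes $K$ value calls and at most $(2K+2+22KR)2^J\le23KR\,2^J$ gradient calls. It does not use $p$, $\mu$, $G$ or $D$.

In this section, $c$ denotes constants that may depend on $K$, $p$, the problem constants and the moment order $r$, but not on $i$, $J$ or the instance. For the analysis, put
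$$s:=\min\{2/(2-\rho),\,2^{K+1}\}\ge2.$$
Since $s(2-\rho)\le2$, we have
$$\nu^{-2}\le u^{2-\rho}\qquad\text{whenever }\nu\ge1\text{ and }u\ge\nu^{-s}.\tag{8}$$

The function $h_t$ need not satisfy a growth condition when $t\ne\theta^*$. The first lemma shows that the restarts remain effective.

**Lemma 1.** *Let $t\in[0,T]$, $\nu=2^i$, $u=|t-\theta^*|+\nu^{-s}$ and $x=X(t,i)$. Then*
$$\|x-x^*\|\le cu^{\rho-1},\qquad h_t(x)-\phi(t)\le cu^{2\rho-2}\nu^{-2}.$$

**Proof.** For $p=\infty$, use the diameter bound and Proposition 2. Let $p<\infty$, and put $\delta=|t-\theta^*|$, $u_i=\delta+2^{-is}$ and $\Delta_i=\|X(t,i)-x^*\|$. By (7), $(A_p)$ and Proposition 2 with $y=x^*$,
$$m\mu\Delta_i^p\le G\delta\Delta_i+2L4^{-i}\Delta_{i-1}^2\qquad(i\ge1).$$
Therefore
$$\Delta_i\le\Big(\frac{2G\delta}{m\mu}\Big)^{\rho-1}\qquad\text{or}\qquad\Delta_i^p\le\frac{4L}{m\mu}4^{-i}\Delta_{i-1}^2.\tag{9}$$
Set $c_1=4^{s+1}L/(m\mu)$ and choose $i_0\ge0$ with $c_14^{-i_0}\le1$. Take
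$$A\ge\max\{D2^{i_0s},(2G/(m\mu))^{\rho-1}\},$$
and require also $A^{p-2}\ge c_1$ if $p>2$.

We show by induction that $\Delta_i\le Au_i^{\rho-1}$. This holds for $i\le i_0$, and it holds in the first alternative of (9). In the second alternative, the induction hypothesis and $u_{i-1}\le2^su_i$ give
$$\Delta_i^p\le c_1A^24^{-i}u_i^{2\rho-2}.$$
For $p=2$ and $i>i_0$, this is at most $A^2u_i^2$. For $p>2$, it is at most $A^pu_i^\rho$ by (8). As $\rho=p(\rho-1)$, the induction is complete.

By (7), any minimizer $y$ of $h_t$ satisfies $\|y-x^*\|\le c\delta^{\rho-1}$. The last run therefore starts within distance $cu_i^{\rho-1}$ of $y$; for $i=0$, use $u_0\ge1$. Proposition 2 gives the second assertion. $\square$

**Lemma 2.** *Let $t,t'\in[0,T]$, $i\le J$, $\nu=2^i$, $x=X(t,i)$ and $z=X(t',J)$. Put $\delta=|t-\theta^*|$ and $\delta'=|t'-\theta^*|$. Then*

*(i)* $F(x)-\theta^*\le c(\delta+\nu^{-s})^\rho$;

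*(ii)* $h_t(x)-\phi(t)\le\frac m2\delta+c\nu^{-s}$;

*(iii)* $\langle\nabla h_t(x)-\nabla h_t(z),x-z\rangle\le c\big(\delta^\rho+(\delta')^\rho+\nu^{1-s}\big)$.

**Proof.** Put $u=\delta+\nu^{-s}\le T+1$ and $\tau=h_t(x)-\phi(t)$. Lemma 1 and (8) give $\tau\le c_2\min\{u^\rho,\nu^{-2}\}$ for a constant $c_2$. Part (i) now follows from (7) and Lemma 1.

If $\rho=1$, then $s=2$ and (ii) is immediate. Otherwise, choose $\bar u>0$ with $c_2\bar u^{\rho-1}\le m/2$, and then $\bar\nu$ with $c_2\bar\nu^{-2}\le m\bar u/2$. If $u\le\bar u$ or $\nu\ge\bar\nu$, we get $\tau\le mu/2$. In the remaining case, $\tau\le c_2\bar\nu^s\nu^{-s}$. This proves (ii).

The left side of (iii) equals
$$\langle\nabla h_t(x),x-z\rangle+\langle\nabla h_{t'}(z),z-x\rangle+(t-t')\langle\nabla g(z),x-z\rangle.\tag{10}$$
Let $U=\delta+\delta'+\nu^{-s}$. Lemma 1 gives $\|x-z\|\le cU^{\rho-1}$, so the last term is at most $cU^\rho$. By Lemma 1 and (6) with $\alpha=1/\nu$, each of the other terms is at most $cU^{2\rho-2}/\nu$.

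If $1/\nu\le U^{2-\rho}$, then $U^{2\rho-2}/\nu\le U^\rho$. Otherwise $\rho<2$ and $U<\nu^{-1/(2-\rho)}$, so
$$U^{2\rho-2}/\nu\le\nu^{1-2/(2-\rho)}\le\nu^{1-s}.$$
Hence (10) is at most $c(U^\rho+\nu^{1-s})$, which proves (iii). $\square$

Part (iii) bounds the total increase of the integrand in Step 2. A better point $z_k$ thus makes the subsequent quadratures more accurate. The next lemma measures this gain.

**Lemma 3.** *Let $n=2^J$ and $\delta_k=|\theta_k-\theta^*|$. For $0\le k<K$ and $1\le r<\infty$,*
$$\|\delta_{k+1}\|_r\le c\big(n^{-q}\|\delta_k\|_{\rho r}^\rho+n^{-s}\big).$$

**Proof.** Put $a=\|\delta_k\|_{\rho r}^\rho$. Consider one update $t\mapsto t^+$ at level $i$, and let $\nu=2^i$ and $\delta=|t-\theta^*|\le T$. Write $\zeta$ for the quadrature error. Apply Proposition 3 conditionally on the past, and use Lemma 2(iii), $\delta^\rho\le T^{\rho-1}\delta$ and $q\ge1$. This gives
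$$\|\zeta\|_r\le c\nu^{-q}\|\delta\|_r+c\nu^{-q}a+c\nu^{-s}.$$
The first term is at most $\frac m4\|\delta\|_r$ when $\nu$ exceeds a constant. For smaller $\nu$, it can be absorbed in the last term. By (5), Lemma 2(ii) and nonexpansiveness of the projection,
$$\|t^+-\theta^*\|_r\le\Big(1-\frac m{4M}\Big)\|\delta\|_r+cb_i,\qquad b_i:=2^{-iq}a+2^{-is}.$$

Let $E_i$ be $\|t-\theta^*\|_r$ at the end of level $i$, and let $E_{-1}\le T$ be its initial value. The choice of $R$ gives $(1-m/(4M))^R\le2^{-s-1}$, so
$$E_i\le2^{-s-1}E_{i-1}+cb_i.$$
Since $q\le s$, we have $b_{i-1}\le2^sb_i$. Hence $E_i/b_i\le\frac12E_{i-1}/b_{i-1}+c$. As $b_{-1}\ge1$, it follows that $E_J\le cb_J$. $\square$

**Theorem 1.** *Assume $(A_f)$, $(A_g)$ and $(A_p)$. Let $K\ge1$ and $N\ge23KR$, and take the largest $J$ with $23KR\,2^J\le N$. Then Algorithm 1 satisfies*
$$\mathbb E[F(z_K)-\theta^*]\le cN^{-\rho\min\{qS_K,\;2/(2-\rho)\}},$$
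*where $c$ is independent of $N$ and $d$. For $q=1$, the algorithm is deterministic.*

**Proof.** We have $\delta_0\le T$ and $S_{k+1}=1+\rho S_k$. Induction with Lemma 3 gives $\|\delta_k\|_r\le cn^{-\min\{qS_k,s\}}$ for every finite $r\ge1$. By Lemma 2(i), the expected error is at most $cn^{-\rho\min\{qS_K,s\}}$. Finally, $qS_K<2^{K+1}$ and $n>N/(46KR)$. $\square$

In fixed dimension, a faster inner solver removes the second term of the minimum.

**Theorem 2.** *Under the assumptions of Theorem 1, fix $d$. With a different definition of $X(t,i)$ and the same budgets, Algorithm 1 has expected error at most $cN^{-q\rho S_K}$, where $c$ now also depends on $d$.*

**Proof.** We use the center-of-gravity method. To avoid value calls, we form its output by an accuracy certificate, as in [15].

Call the gradient at $x_0$, and let $C'$ be the set of $y\in C$ at which $\langle\nabla h_t(x_0),y\rangle$ is within $LD^2$ of its minimum over $C$. This set contains the minimizers of $h_t$, and $|\langle\nabla h_t(x),y-x\rangle|\le2LD^2$ for $x,y\in C'$.

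For $j=1,\dots,\nu=2^i$, let $x_j$ be the centroid, in the affine hull of $C'$, of
$$\{y\in C':\langle\nabla h_t(x_l),y-x_l\rangle\le0\text{ for }1\le l<j\}.$$
If $\langle\nabla h_t(x_j),\cdot\rangle$ is constant on $C'$, return the minimizer $x_j$. Otherwise, Grünbaum's theorem [16] shows that each cut retains at most a fraction $1-1/e<2/3$ of the volume.

Let $y^*$ minimize $\chi(y)=\max_j\langle\nabla h_t(x_j),y-x_j\rangle$ over $C'$, and put $\alpha=(2/3)^{\nu/d}$. By comparison of volumes, $(1-\alpha)y^*+\alpha C'$ contains a point where $\chi>0$. Convexity then gives $-\chi(y^*)\le2LD^2\alpha/(1-\alpha)$. By the minimax theorem, there are convex weights $\omega_j$, determined by the observed gradients, such that
$$\sum_j\omega_j\langle\nabla h_t(x_j),x_j-y\rangle\le-\chi(y^*)\qquad(y\in C').$$
The point $X(t,i):=\sum_j\omega_jx_j$ therefore satisfies $h_t(X(t,i))-\phi(t)\le c(2/3)^{\nu/d}$. It costs at most $\nu+1\le2\nu$ gradient calls.

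Now take $s=2^{K+1}$. The last error is at most $c\nu^{-2s}$, which gives Lemma 2(ii). Together with (7) and $(A_p)$, it gives $\|X(t,i)-x^*\|\le c(\delta+\nu^{-s})^{\rho-1}$ and then Lemma 2(i). Using $\alpha=\nu^{-s}$ in (6) bounds the first two terms of (10) by $c\nu^{-s}$, so Lemma 2(iii) holds too. The proofs of Lemma 3 and Theorem 1 use only Lemma 2 and $2\le s\le2^{K+1}$, and they now yield the exponent $q\rho S_K$. $\square$

## 4. Worst-Case Examples

The examples in this section are analytic and apply to all methods in our model.

### 4.1. One-Dimensional Fractional Programming

Let $C=[1,2]$ and $g(x)=x$. We hide the minimizer at the end of a path in a binary tree of intervals. Each turn of the path is encoded in an additive constant that gradient calls are unlikely to detect. The path has $K+1$ turns, one more than the number of value calls.

Fix integers $n\ge\ell\ge1$ of equal parity, and put $Q=n^2/\ell$. We choose $r_0=1/2$ and positive numbers $r_k,\lambda_k$ with $\lambda_0\le1$ and
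$$r_k\le r_{k-1}/32,\qquad\lambda_k\le\lambda_{k-1},\qquad128Q\lambda_kr_k=\lambda_{k-1}r_{k-1}^2\qquad(1\le k\le K).\tag{11}$$
If $p<\infty$, set $\lambda_k=r_k^{p-2}$ and let the equality define $r_k$. The inequalities then hold provided $Q\ge32^{p-1}$, which we assume. If $p=\infty$, set $\lambda_0=1$ and $r_k=r_{k-1}/32$, and let the equality define $\lambda_k$.

The numbers $a_k=\lambda_kr_k^2$ satisfy $a_k=(a_{k-1}/(128Q))^\rho$ in the first case and $a_k=r_ka_{k-1}/(128Q)$ in the second. In both cases,
$$a_K=c(K,p)\,Q^{-\rho S_K},\qquad c(K,p)>0.\tag{12}$$

A *node* is a word $v$ over $\{-1,1\}$ of length $|v|\le K$. Define
$$y_\varnothing=3/2,\qquad y_{vb}=y_v+b\,r_{|v|}/2\quad(b=\pm1),\qquad I_v=[y_v-r_{|v|},\,y_v+r_{|v|}].$$
For $|v|=k\ge1$, let $H_v$ be the half of the parent's interval that is centered at $y_v$. The set $H_v\setminus I_v$ consists of two intervals, called the *ramps* of $v$, each of length at least $r_{k-1}/4$.

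Let $\lambda(x)=\lambda_k$, where $k$ is the greatest length of a node with $x\in I_v$. Put
$$\Lambda(x)=\int_{3/2}^x\lambda(y)\,dy,\qquad f_0(x)=x\Big(1+\int_{3/2}^x\frac{\Lambda(y)}{y^2}\,dy\Big).$$
Then $xf_0'-f_0=\Lambda$, $xf_0''=\lambda$ almost everywhere, and $1\le f_0/x\le9/8$. By symmetry, there are numbers $w_k$ such that
$$\Lambda(y_{vb})-\Lambda(y_v)=b\,w_k,\qquad0<w_k\le\lambda_kr_k/2\qquad(|v|=k).\tag{13}$$

Give every node a bit $b_v\in\{-1,1\}$. Give every node other than the root a vector $\sigma^v\in\{-1,1\}^n$ whose entries sum to $b_v\ell$.

For $|v|=k\ge1$, define a $C^1$ function $P_v$ that vanishes outside $H_v$ and is symmetric about $y_v$, as follows. Divide the left ramp into $n$ equal cells. On the $j$th cell, let $P_v'$ be $\sigma_j^v$ times the symmetric tent of area $w_k/\ell$ that vanishes at the ends of the cell. On $I_v$, let $P_v$ take the resulting constant value $b_vw_k$. The numerator is
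$$f=f_0+b_\varnothing w_0+\sum_{v\ne\varnothing}P_v.\tag{14}$$
The bits determine a path by $v_0=\varnothing$ and $v_{k+1}=v_kb_{v_k}$ for $0\le k\le K$.

**Lemma 4.** *Under (3), every function (14) defines an admissible instance, with minimizer $x^*=y_{v_{K+1}}$. Moreover,*
$$F(x)-\theta^*\ge a_K/32\qquad\text{whenever }b_{v_K}(x-y_{v_K})\le0.\tag{15}$$

**Proof.** On the ramps of a node of length $k$, we have $\lambda=\lambda_{k-1}$. There, by (11) and (13),
$$|P_v''|\le\frac{4Qw_k}{(r_{k-1}/4)^2}\le\frac{\lambda_{k-1}}4.$$
Distinct ramps have disjoint interiors, so $\lambda/4\le f''\le5\lambda/4$ almost everywhere. Also $|P_v|\le Qw_k\le r_{k-1}^2/256$ and $w_0\le1/4$. At most one $P_v$ of each length is nonzero at a given point, so $|f-f_0|<1/2$. This proves $(A_f)$ and $0<F<2$. Condition $(A_g)$ is clear.

Let $\Psi=x^2F'=xf'-f$, so that $\Psi'=xf''\ge\lambda/4$. On $I_{v_K}$, (13) gives
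$$f-f_0=\sum_{k=0}^Kb_{v_k}w_k=\Lambda(y_{v_{K+1}}).$$
Thus $\Psi(x)=\lambda_K(x-y_{v_{K+1}})$ on this interval, which identifies $x^*$. For $x$ as in (15), monotonicity on each side of $x^*$ gives
$$F(x)-\theta^*\ge F(y_{v_K})-\theta^*\ge\tfrac18\lambda_K(r_K/2)^2=a_K/32.$$

It remains to check growth when $p<\infty$. Let $v_k'$ be the sibling of $v_k$, for $1\le k\le K$. Suppose that $y$ lies in none of the intervals $I_{v_k'}$, and let $k$ be greatest with $y\in I_{v_k}$. Then $|y-x^*|\le2r_k$, so
$$\lambda(y)=r_k^{p-2}\ge(|y-x^*|/2)^{p-2}.$$
The interval $I_{v_k'}$ has length at most $r_{k-1}/16$ and distance at least $r_{k-1}/2$ from $x^*$. Hence those that come within distance $u$ of $x^*$ have total length less than $u/4$.

If $|x-x^*|=u$, the segment from $x^*$ to $x$ therefore contains a set of measure at least $u/4$ on which $\lambda\ge(u/4)^{p-2}$. It follows that $|F'(x)|\ge\frac1{16}(u/4)^{p-1}$. Integration gives $F(x)-\theta^*\ge4^{-p-1}u^p/p$. $\square$

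Suppose now that $n\ge N$. Let $\pi_\pm$ be the law of the first $N$ entries of a uniform random vector in $\{-1,1\}^n$ with sum $\pm\ell$. Define their overlap by
$$\beta=\sum_Z\min\{\pi_+(Z),\pi_-(Z)\}.$$

**Lemma 5.** *Choose the configuration $(b,\sigma)$ uniformly at random. For every deterministic method with $N$ gradient calls and $K$ value calls,*
$$\mathbb P\big(F(\hat x)-\theta^*\ge a_K/32\big)\ge2^{-K-1}\beta^{2^{K+1}}.$$

**Proof.** We may assume that $\beta>0$ and that exactly $K$ value calls are made. A gradient call depends on at most one entry of one vector, and we reveal that entry. A value call at $x$ depends only on the root and on the nodes with $x\in\operatorname{int}H_v$. These nodes form a chain starting at the root. We *open* them, meaning that we reveal their bits and their entire vectors.

First we remove the effect of the adaptive choice of entries. Rearrange $\sigma^v$ into a vector $Y^v$ by listing first the entries revealed by gradient calls while $v$ is unopened, in order of first appearance, and then the others in their natural order. The run, and hence $\sigma$, can be reconstructed from $(b,Y)$. The map $(b,\sigma)\mapsto(b,Y)$ is thus an injection of the finite configuration space into itself, so $(b,Y)$ is also uniform. While $v$ is unopened, gradient calls read only the first $N$ entries $Z^v$ of $Y^v$.

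Next, independently mark each node other than the root with probability
$$\min\{\pi_+(Z^v),\pi_-(Z^v)\}/\pi_{b_v}(Z^v).$$
All these nodes are marked with probability at least $\beta^{2^{K+1}}$. Condition on this event and on all the $Z^v$. The data at different nodes remain independent, and each bit is uniform. Further information about a node is obtained only by opening it. Consequently, given any history, the bits of unopened nodes are independent and uniform.

Let $\mathcal E_j$ be the event that, for each $i\le j$, the node $v_i$ is unopened after $i$ value calls. The event $\mathcal E_0$ is certain. For $j<K$, condition on the history just before value call $j+1$ and on $b_{v_0},\dots,b_{v_{j-1}}$. This determines $v_j$, the event $\mathcal E_j$ and the location of the call. On $\mathcal E_j$, the bit $b_{v_j}$ is uniform and both children of $v_j$ are unopened. The call opens at most one of them. Hence $\mathbb P(\mathcal E_{j+1}\mid\mathcal E_j)\ge1/2$, and $\mathbb P(\mathcal E_K)\ge2^{-K}$.

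Finally, condition on the whole history and on $b_{v_0},\dots,b_{v_{K-1}}$. On $\mathcal E_K$, the bit $b_{v_K}$ is uniform, so (15) applies to $\hat x$ with probability at least $1/2$. $\square$

**Theorem 3.** *Assume (3), and fix $K\ge1$ and $p\in[2,\infty]$. There is $c>0$ such that, for all sufficiently large $N$, every deterministic method ($q=1$) or randomized method ($q=3/2$) with $N$ gradient calls and $K$ value calls has expected error at least $cN^{-q\rho S_K}$ on some instance with $C=[1,2]$ and $g(x)=x$.*

**Proof.** For deterministic methods, we may increase $N$ to an even number. Take $n=2N$ and $\ell=N$, so that $Q=4N$. An alternating string of length $N$ has positive probability under both $\pi_+$ and $\pi_-$. Thus $\beta>0$, and Lemma 5 gives an instance with error at least $a_K/32$. Now apply (12).

For randomized methods, take $\ell=\lceil8\sqrt N\rceil$ and $n=\ell^2$, so that $Q=\ell^3\le729N^{3/2}$. After $j<N$ entries with sum $\Sigma$, the next entry equals $1$ with probability
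$$\xi_\pm=\frac12+\frac{\pm\ell-\Sigma}{2(n-j)}.$$
Since $N\le n/64$ and $\ell\le n/8$, we have $|\xi_\pm-\frac12|\le\frac1{14}$ and $|\xi_+-\xi_-|\le2/\ell$. Each entry therefore contributes at most
$$\frac{(\xi_+-\xi_-)^2}{\xi_-(1-\xi_-)}\le\frac{20}n$$
to the Kullback–Leibler divergence of $\pi_+$ from $\pi_-$. The total is at most $20/64$, so Pinsker's inequality gives $\beta\ge1/2$.

Apply Lemma 5 for each fixed random seed and average. Some instance has expected error at least $2^{-K-1-2^{K+1}}a_K/32$, and (12) completes the proof. $\square$

**Remark 2.** For $p=2$, the numerators (14) are $\frac14$-strongly convex, and (11) can be solved explicitly. For even $N\ge8$ and every $K\ge1$, the deterministic lower bound is
$$\tfrac1{128}(1024N)^{-(2^{K+1}-2)}.$$
Thus, for fixed $\kappa>0$, a deterministic guarantee of error $e^{-\kappa N}$ requires at least $\log_2N-\log_2\log N-O(1)$ value calls, even in one variable.

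### 4.2. Constant Denominators in High Dimension

The other term in (4) is already present in convex minimization. A standard regularization transfers it to our class.

**Lemma 6.** *Assume (3) and $2<p\le\infty$. There is $c>0$ such that $e_q(N,K)\ge cN^{-2\rho/(2-\rho)}$ for both values of $q$, all sufficiently large $N$ and all $K\le N$.*

**Proof.** Let $C$ be the ball of radius $B\le1/2$ about the origin, and let $g\equiv1$. Given a convex function $H$ with a $1$-Lipschitz gradient on $C$, put $\mu'=2^{p-2}\mu$ and
$$f(x)=H(x)-H(0)+B\|\nabla H(0)\|+\mu'\|x\|^p.$$
The last term is omitted if $p=\infty$. By (3), we have $f\ge0$ and $\min_Cf\le2$, and $\nabla f$ is $2$-Lipschitz. The function $\|\cdot\|^p$ exceeds its linearization at $x$ by at least $2^{2-p}\|\cdot-x\|^p$ ([17], Lemma 4.2.3), so $(A_p)$ holds.

A method for this instance can be simulated with $2N+1$ calls for $H$. If $p<\infty$, Proposition 4 shows that its worst-case expected error is at least
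$$c_0B^2/(2N+1)^2-\mu'B^p.$$
Choosing $B^{p-2}=c_0/(2\mu'(2N+1)^2)$ gives the order $N^{-2p/(p-2)}$. If $p=\infty$, take $B=1/2$. $\square$

### 4.3. The Number of Values Needed

**Theorem 4.** *Assume (3), and fix $K\ge1$, $p\in[2,\infty]$ and $q\in\{1,3/2\}$. Then (4) holds. If the dimension is fixed, the minimax error has order $N^{-q\rho S_K}$ instead.*

**Proof.** The upper bounds are Theorems 1 and 2. The lower bounds are Theorem 3, whose interval can be embedded in any $\mathbb R^d$, and Lemma 6. $\square$

Let $\gamma_j$ be the $j$-step Fibonacci constant, that is, the positive root of $x^j=1+x+\cdots+x^{j-1}$. Thus $\gamma_1=1$, $\gamma_2=(1+\sqrt5)/2$, and $\gamma_j$ increases to $2$.

**Corollary 1.** *Assume (3), let $2<p\le\infty$, and fix $K\ge1$. Then $e_q(N,K)\asymp e_q(N,N)$ if and only if $q(2-\rho)S_K\ge2$. For deterministic methods, this is equivalent to*
$$K\ge2\quad\text{and}\quad\rho\le\gamma_{K-1}.$$

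**Proof.** Lemma 6, together with Theorem 1 for a sufficiently large fixed number of values, gives $e_q(N,N)\asymp N^{-2\rho/(2-\rho)}$. Comparison with (4) proves the first assertion. The condition fails for $K=1$. For $K\ge2$, the second assertion follows from
$$(2-\rho)S_K-2=\rho\,(1+\rho+\cdots+\rho^{K-2}-\rho^{K-1}).\qquad\square$$

In particular, two values give the optimal deterministic rate only when $p=\infty$, and three do so exactly when $p\ge(3+\sqrt5)/2$. The required number tends to infinity as $p\downarrow2$. Table 1 lists some exponents.

**Table 1.** The exponent of $1/N$ in (4), shown as (deterministic, randomized).

| $p$ | $K=1$ | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|---|
| $\infty$ | $(1,\ 3/2)$ | $(2,\ 2)$ | $(2,\ 2)$ | $(2,\ 2)$ |
| $4$ | $(4/3,\ 2)$ | $(28/9,\ 4)$ | $(4,\ 4)$ | $(4,\ 4)$ |
| $3$ | $(3/2,\ 9/4)$ | $(15/4,\ 45/8)$ | $(6,\ 6)$ | $(6,\ 6)$ |
| $5/2$ | $(5/3,\ 5/2)$ | $(40/9,\ 20/3)$ | $(245/27,\ 10)$ | $(10,\ 10)$ |
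| $2$ | $(2,\ 3)$ | $(6,\ 9)$ | $(14,\ 21)$ | $(30,\ 45)$ |

## 5. Conclusions

For smooth convex–concave fractional programs on compact sets, with constants satisfying (3), we determined the order of the minimax error for every fixed number of value calls and every growth order $p\in[2,\infty]$. The $k$th value adds $\rho^k$ to the deterministic exponent and $\frac32\rho^k$ to the randomized one. In the dimension-free setting, these gains continue until the rate of convex minimization is reached. In fixed dimension, or under quadratic growth, they never stop.

The constants depend on $K$ and were not optimized. Growth was measured from a single minimizer, and the trade-off under an error bound relative to a larger solution set remains open.
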